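\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[a4paper,hmargin=1.1in,vmargin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Doubly Stochastic Learning and the Optimal Trade-off\\ between Samples, Memory and Input Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic kernel algorithms draw new random features as the data arrive and store no inputs, so their memory does not grow with the dimension. We ask how much memory a kernel learner really needs, and whether redrawing the features helps. We determine the minimax risk of one-pass least-squares regression as a function of the number of samples, the number of bits of memory and the size of an input. The result covers all positive source and capacity exponents and is sharp up to logarithmic factors in the memory. For large inputs, the memory needed for a given accuracy stops decreasing with the smoothness as soon as the target belongs to the reproducing kernel Hilbert space. This holds for every algorithm, and already for the Gaussian kernel. A doubly stochastic algorithm attains the optimum, while every estimator based on one fixed linear sketch can miss it by a polynomial factor. The main tools are a variance bound for distilling a sequence of short-lived estimators, and a rotation argument that applies to arbitrary encodings of a predictor.
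\end{abstract}

\section{Introduction}
A learner that reads independent examples $(x_1,y_1),\dots,(x_T,y_T)$ has two scarce resources: the examples, and the memory in which it keeps what it has learned. For kernel methods the first is well understood. Under a source condition with exponent $\zeta$ and a capacity condition with exponent $\gamma$, the optimal excess risk is $T^{-2\zeta/(2\zeta+\gamma)}$ when $2\zeta+\gamma\ge1$; see e.g.\ \cite{CDV,DB}. The second is more delicate, because a kernel expansion stores inputs, and inputs may be large.

The doubly stochastic algorithm of Dai et al.\ \cite{Dai} was designed for this situation. It pairs each example with a new random feature \cite{RR07}, which can be regenerated from a seed, and keeps only the coefficient. Lin and Rosasco \cite{LR} proved that its $T$ coefficients give the rate $T^{-2\zeta/(2\zeta+\gamma+1)}\ln T$, and raised the problem of closing the gap to the optimal rate. Known methods that reach that rate give up one of the two ingredients. They either fix the features once and for all \cite{RR17,CRR,NM,DLM}, or store inputs as Nystr\"om centres \cite{RCR}. Their analyses count the parameters of particular estimators and do not say how much memory is necessary.

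In this paper we answer that question for all algorithms. With $T$ examples, $B$ bits of memory and inputs of $d$ bits, the minimax excess risk is, up to logarithmic factors in the second term,
\begin{equation}\label{law}
T^{-a}+\cM(B,d),\qquad \cM(B,d)=B^{-\min(2\zeta,1)/\gamma}\Big(1+\frac Bd\Big)^{-s/\gamma},
\end{equation}
where
\[
a=\frac{2\zeta}{\max(1,2\zeta+\gamma)},\qquad s=\min\{(2\zeta-1)_+,1\}.
\]
Three conclusions stand out when $\zeta>1/2$. First, a learner whose memory is independent of the dimension needs $\epsilon^{-\gamma}$ bits to reach risk $\epsilon$, however smooth the target is. Up to logarithms this is enough, in one pass and with the optimal number of examples. Secondly, for $\gamma<1$ this performance is out of reach for any estimator that works with one fixed linear sketch of the features. Redrawing features is thus a source of efficiency. Thirdly, for inputs of intermediate size the optimum is attained by a combination of stored inputs and random features, which improves polynomially on the known guarantees for either.

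The upper bound comes from a teacher--student scheme. Teachers with new features are trained on short blocks of the stream, label further inputs for a student, and are erased. The student thereby learns the average of an ensemble that would not fit in memory. The lower bound rests on the observation that a short description cannot fix a coordinate system in an unknown plane of a high-dimensional space.

Section~\ref{sec:setting} defines the model and the algorithm, and Section~\ref{sec:main} states and discusses the results. Sections~\ref{sec:dec}--\ref{sec:total} prove the upper bound and Section~\ref{sec:lower} the lower bounds.

\section{Learning Setting and Algorithms}\label{sec:setting}
Let $X$ be a closed subset of a Euclidean space and $\rho$ a probability measure on $X\times\R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\E[y|x]$. The \emph{risk} of an estimator $\hat f$ is its expected excess square loss $\E\|\hat f-f_\rho\|^2$, where the norm is that of $L^2(\rho_X)$. Inputs have \emph{size} $d$ if $X\subseteq\{0,1\}^d$; otherwise we put $d=\infty$. For vectors stored at fixed precision, $d$ is proportional to the dimension. The kernel is given by a measurable family of features,
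\[
K(x,x')=\int_V\phi_v(x)\phi_v(x')\,d\mu(v),
\]
where $\mu$ is a probability measure. Its reproducing kernel Hilbert space is $\HK$, assumed separable. We write $S:\HK\to L^2(\rho_X)$ for the inclusion, $\cC=S^*S$, and $L=SS^*=\E[\phi_v\otimes\phi_v]$.

A \emph{$B$-bit learner} has states $\varsigma_t\in\{0,1\}^B$, with $\varsigma_0$ fixed, and proceeds by
\[
\varsigma_t=U_t(\varsigma_{t-1},x_t,y_t,\Omega),\qquad \hat f(x)=F(x,\varsigma_T,\Omega).
\]
The measurable maps $U_t,F$ may depend on the features and on the constants in the assumptions below, but not on $\rho$. The random tape $\Omega$ is independent of the data. It stands for the seeds of \cite{Dai,LR} and is not charged to the memory. Computation within one step is not charged either.

We now describe our learner for a target accuracy $\epsilon\in(0,1)$. The exponents $\zeta,\gamma$ and the constant $c_\gamma$ are those of Section~\ref{sec:as}, and the features are scaled so that $|\phi_v(x)|\le1$. With a large constant $C_0$, put
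\[
\lambda=\epsilon^{1/(2\zeta)},\qquad T_0=\epsilon^{-1/a},\qquad \ell=\lceil C_0\ln(1/\epsilon)\rceil .
\]
If $\zeta\le1/2$, let $\alpha=\lambda$ and $\beta=1$. Otherwise let $\alpha,\beta$ solve $\beta=\min(1,d^{1/\gamma}\alpha)$ and $\alpha\beta^s=\epsilon$. Set
\[
m=\lceil\ell\alpha^{-\gamma}\rceil,\qquad k=\lceil\alpha^\gamma T_0\rceil,\qquad n=\lceil\alpha^{-\gamma}/\lambda\rceil,\qquad J=\lceil T_0/n\rceil .
\]
We always have $T_0\ge1/\alpha$. When $\zeta>1/2$, we also have
\begin{equation}\label{rel}
T_0=\lambda^{-\gamma}/\epsilon,\qquad \epsilon\le\alpha\le\min(\beta,\lambda),\qquad k\ge1/\lambda,\qquad T_0\le nJ\le3T_0,
\end{equation}
because $\alpha^{1+s}\le\epsilon\le\lambda^{1+s}$ and $\alpha^{-\gamma}/\lambda\le\epsilon^{-\gamma}/\lambda\le T_0$.

\paragraph{Gradient runs}
Let $\varphi$ be a vector-valued function on $X$ with $\|\varphi(x)\|\le2$, and let $\omega\in(0,1]$. The procedure $\mathrm{SGD}(\varphi,\omega,n')$ starts from $w_0=0$ and makes $2n'$ steps
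\begin{equation}\label{sgd}
w_t=(1-\eta\omega)w_{t-1}-\eta\big(\la w_{t-1},\varphi(x_t)\ra-y_t\big)\varphi(x_t),\qquad \eta=1/10.
\end{equation}
It returns $\la\bar w,\varphi(\cdot)\ra$, where a bar denotes the average over the last $n'$ steps.

\paragraph{Sketches}
Draw independent $v_{jl}\sim\mu$ and independent random signs $b_{jl}$, and put
\[
\phi_{jl}=b_{jl}\phi_{v_{jl}},\qquad \psi_j=\frac1{\sqrt k}\sum_{l=1}^k\phi_{jl},\qquad \psi=\frac1{\sqrt m}(\psi_1,\dots,\psi_m).
\]
A \emph{sketch} is the map $\varphi(x)=\psi(x)\mathbf 1_{\{\|\psi(x)\|\le2\}}$. It is determined by the tape.

\paragraph{The dictionary}
This is built once, at the start, and only if $\beta<1$. An attempt starts with an empty set and reads $t_1=\ell\lceil3/\beta\rceil$ inputs. It stores an input $x$ with probability $\|(I-P)K_x\|_K^2$, where $P$ projects onto the span of the kernel sections at the inputs stored so far. It is abandoned if it would store more than $2+2c_\gamma t_1^\gamma/\gamma$ inputs. We keep the first of $\ell$ attempts that is not abandoned, or the empty set if there is none. The \emph{dictionary map} $\varphi(x)$ lists the coordinates of $PK_x$ in an orthonormal basis of the range of $P$. It is recomputed from the stored inputs when needed.

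\paragraph{The algorithm}
If $\zeta\le1/2$, draw a sketch $\varphi$ and return $\mathrm{SGD}(\varphi,\lambda,\lceil T_0\rceil)$.

If $\zeta>1/2$, keep an estimate $f$, initially zero. A \emph{teacher} is the output of $\mathrm{SGD}(\varphi,\lambda,n)$ with a new sketch, on new examples, with labels $y_t-f(x_t)$. To \emph{distil into $(\varphi,\omega)$ with offset $f'$}, run $\mathrm{SGD}(\varphi,\omega,nJ)$ in $2J$ blocks of $n$ steps. Before block $j$, train a teacher $h_j$. During the block, use new inputs with labels $h_j(x_t)-f'(x_t)$. After it, erase $h_j$. Repeat the following round $q=\lceil\zeta\rceil$ times and return $f$.
\begin{enumerate}
\item If $\beta=1$, put $f'=0$. Otherwise obtain $f'$ by distilling into (dictionary map, $\beta$) with offset $0$.
\item Obtain $f''$ by distilling into (a new sketch, $\alpha$) with offset $f'$.
\item Replace $f$ by $f+f'+f''$.
\end{enumerate}
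Rounding is specified in Section~\ref{sec:bits}.

\paragraph{Notation}
We use $\|\cdot\|$ for Euclidean, $L^2(\rho_X)$ and operator norms, and write $\|w\|_H^2=\la w,Hw\ra$ and $|f|_\omega^2=\la f,(L+\omega)^{-1}f\ra$. Note that $|f|^2_\omega\le\|f\|^2/\omega$ and $|Sg|_\omega\le\|g\|_K$. Positive constants $c,C$, and those hidden in $\lesssim$, depend only on $\zeta,\gamma,\kappa,\sigma,R,c_\gamma$.

\section{Optimal Rates under Memory Constraints}\label{sec:main}
\subsection{Assumptions}\label{sec:as}
\begin{as}\label{as1}
For some $\kappa,\sigma>0$, we have $|\phi_v(x)|\le\kappa$ for all $v,x$, and $\Var(y|x)\le\sigma^2$ almost surely.
\end{as}
Random Fourier features satisfy the first condition with $\kappa=\sqrt2$.
\begin{as}\label{as2}
For some $\zeta,R>0$, we have $f_\rho=L^\zeta g$ with $\|g\|\le R$.
\end{as}
For $\zeta\ge1/2$ the target thus lies in $\HK$.
\begin{as}\label{as3}
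For some $\gamma\in(0,1]$ and $c_\gamma>0$, we have $\cN(\omega):=\tr(L(L+\omega)^{-1})\le c_\gamma\omega^{-\gamma}$ for all $\omega>0$.
\end{as}
A problem satisfying all three is called \emph{admissible}. These are the conditions of \cite{LR}, except that we exclude $\gamma=0$ and bound the conditional variance of the noise, as is usual for capacity-dependent minimax rates. Nothing is assumed about the eigenfunctions of $L$.

\subsection{Main Results}
\begin{thm}\label{thm:up}
Under Assumptions \ref{as1}--\ref{as3}, for all $T\ge1$, $B\ge3$ and $1\le d\le\infty$, there is a $B$-bit learner such that
\[
\E\|\hat f-f_\rho\|^2\le C\big(T^{-a}+\cM(B/\ln^2B,\,d)\big).
\]
For $d=\infty$ it stores no input and evaluates $O(T\ln(2T))$ features per example.
\end{thm}
The next result shows that no learner does substantially better.
\begin{thm}\label{thm:low}
Let $T\ge1$, $B\ge3$ and $C\ln(TB)\le d<\infty$. There is a family of features on a subset of $\{0,1\}^d$ such that every $B$-bit learner satisfies, on some admissible problem,
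\[
\E\|\hat f-f_\rho\|^2\ge c\big(T^{-a}+\cM(B,d)(\ln B)^{-C}\big).
\]
\end{thm}
Solving $\cM(B,d)=\epsilon$ gives the memory required by a statistically optimal learner.
\begin{corollary}\label{cor}
Let $\epsilon=T^{-a}$ and $d\ge C\ln(2T)$. Up to logarithmic factors, the least number of bits with which risk $O(\epsilon)$ can be guaranteed is
\[
\epsilon^{-\gamma/(2\zeta)}\quad\text{if }\zeta\le\tfrac12,\qquad\qquad
\min\big\{\epsilon^{-\gamma},\ d^{\,s/(1+s)}\epsilon^{-\gamma/(1+s)}\big\}\quad\text{if }\zeta>\tfrac12 .
\]
\end{corollary}
The barrier $\epsilon^{-\gamma}$ needs no special kernel, and it holds without logarithmic loss.
\begin{thm}\label{thm:gauss}
Let $K(x,x')=e^{-\|x-x'\|^2/2}$ on $\R^D$, with $D\ge CB$, $\kappa=\sqrt2$ and $c_\gamma=e(1-2^{-\gamma})^{-2}$. For every $\zeta$ and $T$, every $B$-bit learner has risk at least $cB^{-1/\gamma}$ on some admissible problem with Gaussian inputs and noiseless labels. The target can be taken to be an eigenfunction of $L$ with eigenvalue at least $1/(12e)$.
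\end{thm}
Finally, we show what is lost by fixing the sketch. An \emph{$m$-sketch estimator} draws a matrix $\Pi\in\R^{m\times D}$ independently of the data, observes $(\Pi x_t,y_t)_{t\le T}$, and predicts with an arbitrary function of $\Pi x$. Its memory is unlimited.
\begin{thm}\label{thm:fixed}
Let $T\ge C$ and $1\le m\le T$. For some $D\le T^C$, and the linear kernel on $[-1,1]^D$ with features $\phi_v(x)=cx_v$ and $v$ uniform on $\{1,\dots,D\}$, every $m$-sketch estimator has risk at least
\[
c\,T^{\gamma-1}m^{-\gamma}(\ln T)^{-4\zeta}
\]
on some admissible problem.
\end{thm}
For $\zeta>1/2$, the optimal rate therefore requires a fixed sketch of size $T^{(2\zeta+\gamma-1)/(2\zeta+\gamma)}$, whereas redrawn sketches need $T^{2\zeta\gamma/(2\zeta+\gamma)}$ bits in total, both up to logarithms. The exponents differ by $(2\zeta-1)(1-\gamma)/(2\zeta+\gamma)$.

\paragraph{Discussions}
The table compares guarantees for $\zeta=1$ and $\gamma=1/2$, omitting logarithms. For earlier methods we count only the size of the final predictor.
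\begin{center}
\begin{tabular}{lll}
Method & Risk & Memory\\\hline
Doubly stochastic recursion \cite{LR} & $T^{-4/7}$ & $T$\\
Fixed random features \cite{RR17,CRR,DLM} & $T^{-4/5}$ & $T^{3/5}$\\
Nystr\"om with leverage scores \cite{RCR} & $T^{-4/5}$ & $d\,T^{1/5}$\\
This paper, necessary and sufficient & $T^{-4/5}$ & $\min\{T^{2/5},\sqrt d\,T^{1/5}\}$
\end{tabular}
\end{center}
For general bounded features and $2\zeta+\gamma>1$, the bounds of \cite{RR17,CRR,NM} use $T^{u/(2\zeta+\gamma)}$ features. Here $u$ equals $1$, $1+\gamma(2\zeta-1)$ or $2\zeta$, according as $\zeta<1/2$, $1/2\le\zeta\le1$ or $\zeta>1$. Our dimension-free exponent is $u=\gamma\max(1,2\zeta)$, which is smaller in each range when $\gamma<1$. Under a concentration assumption on the eigenfunctions, \cite{DLM} found the sharp exponent for random feature ridge regression, which is $u=2\zeta+\gamma-1$ for $1/2\le\zeta\le1$. Theorem~\ref{thm:fixed} shows that this exponent limits every estimator built on a fixed linear sketch, and Theorem~\ref{thm:up} passes it.

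Memory lower bounds for online nonparametric regression were given in \cite{ZS,MR} for fixed smoothness classes. The metric entropy argument of \cite{ZS} gives $\epsilon^{-\gamma/(2\zeta)}$ in our notation. By Corollary~\ref{cor}, this is the answer for all input sizes only when $\zeta\le1/2$. For smoother targets there can be a further cost, because the source class depends on $\rho_X$ and the predictor is evaluated without access to $\rho_X$.

Several components of our algorithm are known. Randomly projected random features appear in \cite{Ham}, and the compression of an ensemble by relabelling in \cite{BCN}. Teacher--student pairs of random feature models are studied in \cite{WCMM}, and fresh sketches in iterative ridge solvers in \cite{MLD}. The rounds are a form of iterated Tikhonov regularization. The dictionary is a streaming form of randomly pivoted Cholesky \cite{CETW,EM}; see \cite{Epp} for spectral-norm guarantees. Section~\ref{sec:dec} follows the usual analysis of averaged stochastic gradients \cite{DB,Jain}.

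Our results have limits. They concern a new doubly stochastic algorithm, not the recursion of \cite{Dai}, and the algorithm is tuned with knowledge of $\zeta$ and $\gamma$. We have not optimized its running time. The logarithmic factors remain open; the results of \cite{WWD} on mean estimation suggest that they cannot all be removed.

\section{Error Decomposition}\label{sec:dec}
Dividing the features by $\kappa$ only changes $R$ and $c_\gamma$, so in Sections~\ref{sec:dec}--\ref{sec:total} we take $\kappa=1$. We also take $\epsilon$ smaller than a suitable constant.

We first split the error of one gradient run into its mean and its fluctuation. Given $\varphi$ and $\omega$, let $\Phi w=\la w,\varphi(\cdot)\ra\in L^2(\rho_X)$ and
\[
\Sigma=\Phi^*\Phi,\qquad H=\Sigma+\omega,\qquad H_t=\varphi(x_t)\otimes\varphi(x_t)+\omega,\qquad N_\varphi=\tr(\Sigma H^{-1}).
\]
Let $\theta_\varphi\le2/\omega$ be the least $\theta$ such that $L+\omega\preceq\theta(\Phi\Phi^*+\omega)$. Any recursion $u_t=(I-\eta H)u_{t-1}+\eta g_t$ with $u_0=0$ satisfies
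\begin{equation}\label{avg}
\bar u=\frac1{n'}\sum_{t=1}^{2n'}G_tH^{-1}g_t,\qquad G_t=\sum_{i=\max(t,n'+1)}^{2n'}\eta H(I-\eta H)^{i-t},\qquad 0\preceq G_t\preceq I .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $\Delta_0=0$ and $\Delta_t=(I-\eta H_t)\Delta_{t-1}+\eta\xi_t$. Suppose that $(x_t,\xi_t)$ is adapted to a filtration $(\mathcal F_t)$, that $x_t\sim\rho_X$ is independent of $\mathcal F_{t-1}$, and that $\E[\xi_t|\mathcal F_{t-1}]=0$.\\
a) If $\E[\xi_t\otimes\xi_t]\preceq v\Sigma$ for all $t$, then $\E\|\bar\Delta\|_H^2\le20vN_\varphi/n'$.\\
b) In all cases, $\E\|\bar\Delta\|_H^2\le10(\omega n'^2)^{-1}\sum_{t\le2n'}\E\|\xi_t\|^2$.
\end{lemma}
\begin{proof}
Write $\Delta_t=(I-\eta H)\Delta_{t-1}+\eta\xi_t'$, where $\xi_t'=\xi_t-(H_t-H)\Delta_{t-1}$ is a martingale difference. By \eqref{avg}, $\E\|\bar\Delta\|_H^2\le n'^{-2}\sum_t\E\|\xi'_t\|^2_{H^{-1}}$. Moreover,
\[
\E[\xi_t'\otimes\xi_t']\preceq2\E[\xi_t\otimes\xi_t]+2\E\big[\la\varphi(x_t),\Delta_{t-1}\ra^2\varphi(x_t)\otimes\varphi(x_t)\big].
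\]
For a), suppose that $\E[\Delta_{t-1}\otimes\Delta_{t-1}]\preceq vI$. The right-hand side is then at most $10v\Sigma$, so $\E[\Delta_t\otimes\Delta_t]\preceq v(I-\eta H)+10\eta^2vH=vI$. Induction gives the claim.

For b), taking traces gives $\E\|\xi_t'\|^2\le2\E\|\xi_t\|^2+8\E\|\Delta_{t-1}\|_H^2$. Since $\eta-8\eta^2=2\eta^2$,
\[
\E\|\Delta_t\|^2\le\E\|\Delta_{t-1}\|^2-2\eta^2\E\|\Delta_{t-1}\|_H^2+2\eta^2\E\|\xi_t\|^2 .
\]
Summation yields $\sum_t\E\|\Delta_{t-1}\|_H^2\le\sum_t\E\|\xi_t\|^2$, and hence $\sum_t\E\|\xi_t'\|^2\le10\sum_t\E\|\xi_t\|^2$.
\end{proof}

\begin{pro}\label{pro:sgd}
Run $\mathrm{SGD}(\varphi,\omega,n')$, with $\omega n'\ge1$, on i.i.d.\ examples such that $\E[y|x]=r(x)$ and $\Var(y|x)\le v$. Let $w_*=H^{-1}\Phi^*r$. Then
\begin{gather}
\|r-\Phi w_*\|^2+\omega\|w_*\|^2\le\omega\theta_\varphi|r|_\omega^2,\label{ridge}\\
\E\|\bar w-w_*\|_H^2\lesssim\frac{vN_\varphi+\theta_\varphi|r|_\omega^2}{n'},\qquad \|\E\bar w-w_*\|\le e^{-\omega n'/10}\|w_*\|.\label{sgdb}
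\end{gather}
\end{pro}
\begin{proof}
The left-hand side of \eqref{ridge} equals $\omega\la r,(\Phi\Phi^*+\omega)^{-1}r\ra$, which proves \eqref{ridge}. Put $b=\theta_\varphi|r|_\omega^2$. The mean iterate is $u_t=w_*-(I-\eta H)^tw_*$. This gives the last claim, as well as $\sum_{t\ge0}\|u_t-w_*\|_H^2\le10b$. Consequently,
\[
\|\bar u-w_*\|_H^2\le10b/n',\qquad \sum_{t\le2n'}\|r-\Phi u_{t-1}\|^2\le4n'\omega b+20b\le24n'\omega b .
\]
The difference $w_t-u_t$ obeys the recursion of Lemma~\ref{lem:mart}. Its noise is the sum of $(y_t-r(x_t))\varphi(x_t)$ and the centred version of $(r-\Phi u_{t-1})(x_t)\varphi(x_t)$. By linearity we may apply part a) to the first term and part b) to the second.
\end{proof}

\section{Estimating Approximation Error}\label{sec:app}
Call a quantity \emph{negligible} if, for any prescribed $p$, it is at most $\epsilon^p$ once $C_0$ is large and $\epsilon$ is small. Multiplication by a fixed power of $1/\epsilon$ preserves this property. For the untruncated map $\psi$, define $\Psi$ and $N_\psi$ in the same way as $\Phi$ and $N_\varphi$. Put $\hat L=\Psi\Psi^*$ and $\hat L_j=\frac1m\sum_{i\ne j}\psi_i\otimes\psi_i$. Let $\theta_j\le2/\omega$ be the least $\theta$ such that $L+\omega\preceq\theta(\hat L_j+\omega)$.

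\begin{lemma}\label{lem:sk}
Let $\alpha\le\omega\le1$.\\
a) $\PP(\theta_j>2)$ is negligible. This holds whenever the $\phi_{jl}$ are independent symmetric elements of $L^2(\rho_X)$ with covariance $L$ and norm at most one.\\
b) For a sketch, $\sup_x\E\|\psi(x)-\varphi(x)\|^2$, $\E\|\Psi-\Phi\|^2$ and $\PP(\theta_\varphi>6)$ are negligible. Moreover, $N_\varphi\le N_\psi\le m$ and $\E N_\psi\le\cN(\omega)$.
\end{lemma}
In particular, the first three moments of $\theta_j$ and $\theta_\varphi$ are bounded.
\begin{proof}
Put $u_i=(L+\omega)^{-1/2}\psi_i$ and $Z=\E[u_i\otimes u_i]=L(L+\omega)^{-1}$. Expanding the sums and using symmetry gives
\[
\E[\|u_i\|^2u_i\otimes u_i]\preceq bZ,\qquad b=\cN(\omega)+2+(k\omega)^{-1}\le(c_\gamma+3)m/\ell .
\]
We use the following Bernstein inequality \cite[Theorem 7.7.1]{Tropp}, which passes to our setting by finite-dimensional compression. If $Y_i\preceq I$ are independent, centred and self-adjoint, $\sum_i\E Y_i^2\preceq\mathcal V$, and $t\ge\|\mathcal V\|^{1/2}+1/3$, then
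\[
\PP\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)>t\Big)\le\dfrac{4\tr\mathcal V}{\|\mathcal V\|}\exp\Big(-\dfrac{t^2/2}{\|\mathcal V\|+t/3}\Big).
\]
Take $Y_i=Z-u_i\otimes u_i$ for $i\ne j$, $t=m/4$, and $\mathcal V=mb(Z+g\otimes g)$ with any unit vector $g$. Outside an event of probability $4(\cN(\omega)+1)e^{-c\ell}$, with $c$ independent of $C_0$, we get $\frac1m\sum_{i\ne j}u_i\otimes u_i\succeq Z-\frac12I$. This says that $\theta_j\le2$.

For b), each $\psi_j(x)$ is sub-Gaussian with parameter one, so $\E e^{\psi_j(x)^2/4}\le\sqrt2$. Hence $\PP(\|\psi(x)\|>2)\le e^{-m/2}$. As $\E\|\psi(x)\|^4\le3$, the first claim follows by the Cauchy--Schwarz inequality, and the second by integrating over $x$. If $\theta_1\le2$ and $\|\Psi-\Phi\|^2\le\omega$, then $\hat L\preceq2\Phi\Phi^*+2\omega$ and so $\theta_\varphi\le6$. Finally, $\Phi^*\Phi\preceq\Psi^*\Psi$, and $N_\psi=\tr(\hat L(\hat L+\omega)^{-1})$ is concave in $\hat L$, whose mean is $L$.
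\end{proof}

\begin{lemma}\label{lem:dict}
Outside an event of negligible probability, the dictionary satisfies $\|S(I-P)S^*\|\le\beta$.
\end{lemma}
\begin{proof}
Consider one attempt without the size limit, and let $M_t=S(I-P_t)S^*$ after $t$ inputs. Storing $x$ adds to $P_t$ the projection onto $(I-P_t)K_x$. Therefore
\[
M_0=L,\qquad 0\preceq M_{t+1}\preceq M_t,\qquad \E[M_{t+1}|P_t]=M_t-M_t^2,
\]
and the next input is stored with probability $\tr M_t$. Since $\E M_t^2\succeq(\E M_t)^2$, we have $\E M_{t+1}\preceq\E M_t(I+\E M_t)^{-1}$. The map $M\mapsto M(I+M)^{-1}$ is operator monotone, so $\E M_t\preceq L(I+tL)^{-1}$ and $\E\tr M_t\le c_\gamma t^{\gamma-1}$ for $t\ge1$. The expected size is thus at most $1+c_\gamma t_1^\gamma/\gamma$, and an attempt is abandoned with probability at most $1/2$.

For an integer $p\ge1$, Jensen's inequality in an eigenbasis of $M_{t+1}$ gives $\tr M_{t+1}^p\le\tr(M_t^{p-1}M_{t+1})$. Hence $\E\tr M_{t+1}^p\le\E\tr M_t^p-\E\tr M_t^{p+1}$. Summing over $t_0=\lceil3/\beta\rceil$ steps gives $t_0\E\tr M_{t+t_0}^{p+1}\le\E\tr M_t^p$. It follows that $\E\tr M_{t_1}^{\ell+1}\le t_0^{-\ell}$, and so $\PP(\|M_{t_1}\|>\beta)\le3^{-\ell}/\beta$. The total failure probability is at most $2^{-\ell}+\ell3^{-\ell}/\beta$.
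\end{proof}

From here to the end of Section~\ref{sec:sample}, let $\zeta>1/2$. Write $Q=(\hat L+\lambda)^{-1}$ and $Q_j=(\hat L_j+\lambda)^{-1}$, and take $\omega=\lambda$ in $\theta_j$. The next result says that ridge regression on a sketch acts on average like a spectral filter of $L$.

\begin{pro}\label{pro:bias}
There is a deterministic operator $A_0$ that commutes with $L$ and satisfies
\[
0\preceq A_0\preceq I,\qquad A_0\preceq3\lambda(L+\lambda)^{-1},\qquad \|(\lambda\E Q-A_0)r\|^2\lesssim\epsilon|r|_\lambda^2\quad\text{for all }r .
\]
\end{pro}
\begin{proof}
Let $A=\lambda\E Q$. Since $Q\preceq\theta_1(L+\lambda)^{-1}$, Lemma~\ref{lem:sk} shows that $A$ satisfies the first two bounds. So does its diagonal part $A_0$ in an eigenbasis of $L$. Now $A_0$ is the average of $DAD$ over diagonal operators $D$ with independent random signs, so it suffices to compare $A$ with $DAD$ for a fixed $D$.

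The operator $DAD$ arises when every $\phi_{jl}$ is replaced by $D\phi_{jl}$, which is again symmetric with covariance $L$ and norm at most one. Following Lindeberg's method, we make these $mk$ replacements one at a time. Lemma~\ref{lem:sk}a) applies at every stage. At step $(j,l)$, condition on all other variables and write
\[
Q=Q_j^{1/2}F(u+b)Q_j^{1/2},\qquad F(u)=I-\frac{u\otimes u}{1+\|u\|^2},\qquad b=\frac{Q_j^{1/2}\phi_{jl}}{\sqrt{mk}},
\]
where $u$ collects the other terms of $\psi_j$. The $i$-th derivative of $(1+\|u\|^2)^{-1}$ is $O((1+\|u\|)^{-2-i})$, so the derivatives of $F$ up to order four are bounded by an absolute constant. In the Taylor expansion in $b$, the terms of order one and three have mean zero, and the mean of the second-order term is unchanged by the replacement. Before and after it, the conditional mean of $\|b\|^4$ is at most
\[
(mk)^{-2}\lambda^{-1}\tr(LQ_j)\le(mk)^{-2}\lambda^{-1}\theta_j\cN(\lambda).
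\]
Using $\la g,Q_jg\ra\le\theta_j|g|_\lambda^2$ and $mk\ge T_0$, we obtain for every $g$
\[
|\la g,(A-A_0)g\ra|\lesssim\frac{\cN(\lambda)}{mk}|g|_\lambda^2\lesssim\epsilon|g|_\lambda^2 .
\]
Hence $\|(L+\lambda)^{1/2}(A-A_0)(L+\lambda)^{1/2}\|\lesssim\epsilon$, and $\|(A-A_0)r\|^2\lesssim\epsilon^2\lambda^{-1}|r|_\lambda^2\le\epsilon|r|_\lambda^2$.
\end{proof}

\section{Bounding Sample Error}\label{sec:sample}
Fix the current estimate $f$, and put
\[
r=f_\rho-f,\qquad E_r=\sigma^2+|r|_\lambda^2,\qquad \tau=(\alpha/\lambda)^\gamma .
\]
Let $h$ be a teacher, $\bar h=\E h$ its pointwise mean, and $\tilde h=h-\bar h$. The student has more degrees of freedom than the original labels could support. It succeeds because $\tilde h$ is small in three different senses.

\begin{pro}\label{pro:teach}
We have $\|\bar h-(I-A_0)r\|^2\lesssim\epsilon E_r$, and
\[
\E\|\tilde h\|^2\lesssim\lambda\tau E_r,\qquad \sup_x\E\tilde h(x)^2\lesssim\tau E_r,\qquad \E[\tilde h\otimes\tilde h]\preceq C\tau E_r(L+\epsilon).
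\]
\end{pro}
\begin{proof}
Let $w_\circ=\Psi^*Qr$, and split $h=h_1+h_2+h_3$ with
\[
h_1=\la\bar w-\E[\bar w|\psi],\varphi\ra,\qquad h_2=\la w_\circ,\psi\ra=\frac1m\sum_j\la\psi_j,Qr\ra\psi_j .
\]
It suffices to prove the three variance bounds for each part.

\emph{The remainder.} The identity
\[
w_*-w_\circ=H^{-1}\big[\Phi^*(\Psi-\Phi)\Psi^*+\lambda(\Phi-\Psi)^*\big]Qr
\]
gives $\|w_*-w_\circ\|\le2\|\Psi-\Phi\|\|r\|/\lambda$. With \eqref{sgdb} this yields
\[
|h_3(x)|\lesssim\big(e^{-\lambda n/10}+\|\Psi-\Phi\|+\|\psi(x)-\varphi(x)\|\big)\|r\|/\lambda .
\]
Here $\lambda n\ge\lambda^{-\gamma}$ and $\|r\|^2\le2E_r$, so $\sup_x\E h_3(x)^2/E_r$ is negligible. Since $\E h_1=0$ and $h_2=r-\lambda Qr$ in $L^2(\rho_X)$, the bound on $\bar h$ follows from Proposition~\ref{pro:bias}.

\emph{Noise from the examples.} Put $Y=(\sigma^2N_\psi+\theta_\varphi|r|_\lambda^2)/(\lambda n)$, so that $\E Y\lesssim\tau E_r$. By \eqref{sgdb} and $H\succeq\lambda I$,
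\[
\E[\|h_1\|^2|\psi]\lesssim\lambda Y,\qquad \E[h_1(x)^2|\psi]\lesssim Y,\qquad \E[\la h_1,g\ra^2|\psi]\lesssim Y\|\Phi^*g\|^2 .
\]
This gives the first two bounds. For the third, Lemma~\ref{lem:sk} allows us to replace $\theta_\varphi$ by $6$ and $\|\Phi^*g\|^2$ by $2\|\Psi^*g\|^2$, at the cost of a negligible multiple of $E_r\|g\|^2$. Removing $\psi_1$ lowers $N_\psi$ by at most one. Hence $\E[N_\psi\|\Psi^*g\|^2]=\E[N_\psi\la\psi_1,g\ra^2]\le(1+\cN(\lambda))\la g,Lg\ra$, and the third bound follows.

\emph{Noise from the sketch.} For a linear functional $\Lambda$ on functions, expansion of $\psi_j$ and $k\ge1/\lambda$ give
\[
\E[(\Lambda\psi_j)^2\la\psi_j,g\ra^2]\le3\E_v(\Lambda\phi_v)^2\,\la g,(L+\lambda)g\ra .
\]
Let $c_j=\la\psi_j,Q_jr\ra/(m+\la\psi_j,Q_j\psi_j\ra)$, and let $\E_j$ integrate over $\psi_j$ alone. Taking $g=Q_jr$, we find for every $\Lambda$ independent of $\psi_j$ that
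\begin{equation}\label{four}
\E_j[c_j^2(\Lambda\psi_j)^2]\le3m^{-2}\theta_j^2|r|_\lambda^2\,\E_v(\Lambda\phi_v)^2 .
\end{equation}
The Sherman--Morrison formula gives $Qr=Q_jr-c_jQ_j\psi_j$ and $\la\psi_j,Qr\ra=mc_j$. Removing $\psi_j$ therefore changes $h_2$ by $\lambda c_jQ_j\psi_j$ in $L^2(\rho_X)$. Apply the Efron--Stein inequality and \eqref{four} in each coordinate. Since $\lambda\tr(Q_jLQ_j)\le\theta_j\cN(\lambda)$, we get
\[
\E\|h_2-\E h_2\|^2\le3\lambda\cN(\lambda)m^{-1}|r|_\lambda^2\,\E\theta_1^3\lesssim\lambda\tau E_r .
\]
Now let $\Lambda$ be evaluation at a point, or the inner product with a unit vector. In both cases $|\Lambda\phi_v|\le1$. Put $g_j=\frac1m\sum_{i\ne j}(\Lambda\psi_i)\psi_i$. Removing $\psi_j$ changes $\Lambda h_2$ by $c_j\Lambda_j\psi_j$, where $\Lambda_j=\Lambda-\la Q_jg_j,\cdot\ra$, and
\[
\E_v(\Lambda_j\phi_v)^2\le2\E_v(\Lambda\phi_v)^2+2\theta_j\la g_j,Q_jg_j\ra\le2\E_v(\Lambda\phi_v)^2+\frac{2\theta_j}m\sum_{i\ne j}(\Lambda\psi_i)^2 .
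\]
The event $\theta_j>2$ contributes negligibly, because $\theta_j\le2/\lambda$ and $\E(\Lambda\psi_i)^4\le3$. The Efron--Stein inequality and \eqref{four} thus give $\Var(\Lambda h_2)\lesssim m^{-1}E_r(\E_v(\Lambda\phi_v)^2+\epsilon)$. As $1/m\le\tau$, this proves the last two bounds.
\end{proof}

\begin{pro}\label{pro:stud}
Distil into a fixed pair $(\varphi,\omega)$, with $\epsilon\le\omega\le1$ and a fixed offset $f'$. Let $w_*=H^{-1}\Phi^*(\bar h-f')$. Then
\[
\E\|\bar w-w_*\|_H^2\lesssim\epsilon\,\theta_\varphi|\bar h-f'|_\omega^2+\epsilon E_r\big(1+(1+\theta_\varphi)\alpha^\gamma N_\varphi\big).
\]
\end{pro}
\begin{proof}
The iterates are linear in the labels. The part $(\bar h-f')(x_t)$ of the labels gives the first term, by Proposition~\ref{pro:sgd} with $v=0$ and $nJ\ge1/\epsilon$. It remains to bound $\E\|\bar w\|_H^2$ for the labels $\tilde h_{j(t)}(x_t)$, where $j(t)$ is the block of step $t$. The $\tilde h_j$ are i.i.d., centred, and independent of the student's inputs.

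Given the teachers, the mean iterate satisfies $u_t=(I-\eta H)u_{t-1}+\eta\Phi^*\tilde h_{j(t)}$. By \eqref{avg} and $\|H^{-1/2}\Phi^*\|\le1$, the vector $H^{1/2}\bar u$ is a sum of $2J$ independent centred terms of norm at most $\|\tilde h_j\|/J$. Hence, by \eqref{rel},
\[
\E\|\bar u\|_H^2\lesssim\lambda\tau E_r/J\le\lambda\tau nE_r/T_0\le2\epsilon E_r .
\]
We also need to control each $u_t$. We can write $u_t=\sum_jG_{tj}H^{-1}\Phi^*\tilde h_j$, where the $G_{tj}$ are nonnegative functions of $H$ with $\sum_jG_{tj}\preceq I$. By Proposition~\ref{pro:teach}, the covariance of $\Phi^*\tilde h$ is at most
\[
C\tau E_r\Phi^*(L+\omega)\Phi\preceq C\tau E_r\theta_\varphi\Sigma H\preceq C\tau E_r\theta_\varphi H^2 .
\]
It follows that $\E[u_t\otimes u_t]\preceq C\tau E_r\theta_\varphi I$.

Finally, $w_t-u_t$ obeys the recursion of Lemma~\ref{lem:mart}, with the teachers included in $\mathcal F_0$. Its noise $\xi_t$ is the conditionally centred version of $(\tilde h_{j(t)}(x_t)-\la u_{t-1},\varphi(x_t)\ra)\varphi(x_t)$. The last bound and the pointwise bound of Proposition~\ref{pro:teach} give $\E[\xi_t\otimes\xi_t]\preceq C\tau E_r(1+\theta_\varphi)\Sigma$. Apply Lemma~\ref{lem:mart}a), and note that $\tau/(nJ)\le\epsilon\alpha^\gamma$.
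\end{proof}

\section{Deriving Total Error}\label{sec:total}
We first show that the algorithm has risk $O(\epsilon)$ in exact arithmetic, and then count its resources.

\subsection{Case 1: $\zeta\le1/2$}
Here $\lambda|f_\rho|_\lambda^2\le R^2\lambda^{2\zeta}$ and $\lambda T_0\ge1$. Proposition~\ref{pro:sgd} and Lemma~\ref{lem:sk} bound the risk by $C(\lambda^{2\zeta}+\cN(\lambda)/T_0)\lesssim\epsilon$.

\subsection{Case 2: $\zeta>1/2$}
If $\beta<1$, fix a dictionary that satisfies the bound of Lemma~\ref{lem:dict}; the exceptional event is treated in Section~\ref{sec:bits}. Let $r_i=f_\rho-f$ after $i$ rounds. We prove by induction that
\begin{equation}\label{ind}
\E\|r_i-A_0^if_\rho\|^2\lesssim\epsilon,\qquad 0\le i\le q .
\end{equation}
This suffices, because $\|A_0^qf_\rho\|\le3^qR\lambda^\zeta=3^qR\sqrt\epsilon$.

The case $i=0$ is trivial. Condition on the first $i-1$ rounds, and put $r=r_{i-1}$ and $\Gamma=\epsilon+\|r-A_0^{i-1}f_\rho\|^2$. Since $|A_0^{i-1}f_\rho|_\lambda\le R$ and $\epsilon\le\lambda$, we have $\epsilon E_r\lesssim\Gamma$. As $\zeta\ge(1+s)/2$, the polar decomposition of $S$ and Proposition~\ref{pro:teach} allow us to write
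\[
\bar h=Sg+\delta,\qquad Sg=(I-A_0)A_0^{i-1}f_\rho,\qquad g=\cC^{s/2}g_0,\qquad \|g_0\|_K\le R,\qquad \|\delta\|^2\lesssim\Gamma .
\]
We claim that the first step of the round achieves
\begin{equation}\label{first}
\alpha\,\E\|f'-g\|_K^2\lesssim\Gamma .
\end{equation}
If $\beta=1$, this is clear, as $f'=0$ and $\alpha=\epsilon$. Otherwise, identify coefficient vectors with elements of the range of $P$, so that $\Phi=SP$, and regard $H=P\cC P+\beta$ as an operator on $\HK$. Lemma~\ref{lem:dict} gives $\theta_\varphi\le2$. Also $N_\varphi\le\cN(\beta)\lesssim\alpha^{-\gamma}$ and $\epsilon|\bar h|_\beta^2\lesssim\Gamma$. Proposition~\ref{pro:stud} therefore yields $\beta\E\|f'-w_*\|_K^2\lesssim\Gamma$.

Put $P^\perp=I-P$. From $\cC\preceq2P\cC P+2P^\perp\cC P^\perp$ and Lemma~\ref{lem:dict} we get $\cC+\beta\preceq3H$. Hence
\[
\|P^\perp g\|_K^2\le\beta\la g,H^{-1}g\ra_K\le3\beta\la g,(\cC+\beta)^{-1}g\ra_K\le3R^2\beta^s .
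\]
Furthermore,
\[
w_*-g=-\beta H^{-1}g+H^{-1}\Phi^*(SP^\perp g+\delta),
\]
where $\|H^{-1}\Phi^*\|^2\le1/\beta$ and $\|SP^\perp g\|^2\le\beta\|P^\perp g\|_K^2$. Thus $\|w_*-g\|_K^2\lesssim\beta^s+\Gamma/\beta$. Since $\alpha\beta^s=\epsilon$ and $\alpha\le\beta$, \eqref{first} follows.

By \eqref{first}, $\alpha\E|\bar h-f'|_\alpha^2\le2\alpha\E\|g-f'\|_K^2+2\|\delta\|^2\lesssim\Gamma$. The sketch and the teachers of the second step are independent of $f'$. Proposition~\ref{pro:stud}, \eqref{ridge} and Lemma~\ref{lem:sk}, with $\omega=\alpha$, now give $\E\|\bar h-f'-f''\|^2\lesssim\Gamma$. The identity
\[
r_i-A_0^if_\rho=(r-A_0^{i-1}f_\rho)-\delta+(\bar h-f'-f'')
\]
completes the proof of \eqref{ind}.

\subsection{Counting Samples and Bits}\label{sec:bits}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
The gradient runs use $O(T_0)$ examples. The dictionary, if present, uses $O(\ell^2/\beta)=O(T_0)$ more, by \eqref{rel}. Let the learner return zero if one of these examples has $|y_t|>T_0$. By Markov's inequality this has probability $O(1/T_0)$, so it adds $O(\epsilon)$ to the risk.

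In \eqref{sgd} we have $\|I-\eta H_t\|\le1$. A run with labels bounded by $Y$ thus has iterates and output bounded by $CT_0Y$. If its labels and stored vectors are perturbed by at most $\delta$ at each step, its output changes by at most $CT_0\delta$ in the supremum norm. The algorithm composes such runs to depth at most $3q$. Hence all stored numbers and the final predictor are bounded by $T_0^C$, with $C$ independent of $C_0$. In particular, the exceptional event of Lemma~\ref{lem:dict} contributes $O(\epsilon)$ to the risk. Likewise, rounding every stored number to a multiple of $T_0^{-C'}$, for a large $C'$, changes the predictor by at most $\epsilon$. So $O(\ell)$ bits per number suffice.

At any time the state holds one teacher, one student in training and at most $2q$ finished students, which is $O(\ell\alpha^{-\gamma})$ numbers. The dictionary takes $O(d\ell\beta^{-\gamma})=O(\ell\alpha^{-\gamma})$ bits. The total is $O(\ell^2\alpha^{-\gamma})$ bits. Without a dictionary, each example costs $O(mk)=O(\ell T_0)$ feature evaluations.

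Choose $\epsilon=C_*(T^{-a}+\cM(B/\ln^2B,d))$. If $\epsilon$ is not small, the zero predictor satisfies the theorem. Otherwise, note that $\cM(\alpha^{-\gamma},d)\ge2^{-s/\gamma}\epsilon$ and $\ell\lesssim\ln(1/\alpha)$. Also, $\cM(\cdot,d)$ is decreasing and $\cM(ub,d)\le u^{-2/\gamma}\cM(b,d)$ for $u\le1$. Taking $C_*$ large therefore makes $T_0/T$ and $\ell^2\alpha^{-\gamma}/B$ as small as required.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
This section does not use the parameters of the algorithm. We verify Assumption~\ref{as3} through the inequality $\cN(\omega)\le\omega^{-\gamma}\tr L^\gamma$. The bounds are proved on average over a family of problems, for each fixed value of the tape.

The key lemma concerns inputs that lie near an unknown plane. Predicting a coordinate in that plane forces the gradient of the smoothed predictor to correlate with the direction of rotation in the plane. Given one point of the plane, this direction is uniformly random, so a short list of predictors cannot supply it.

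\begin{lemma}\label{lem:rot}
Let $W_1,\dots,W_N$ be independent, uniformly distributed $p\times2$ matrices with orthonormal columns, and let $\varsigma$ be a random variable with at most $2^{B+1}$ values. Independently of $(\varsigma,W_1,\dots,W_N)$, let $\xi\sim N(0,I_2)$ and $z\sim N(0,I_p)$ be independent. Put $u_i=W_i\xi+\sqrt\nu z$, where $0<\nu\le1$. Let the functions $f_W$ be $L_0$-Lipschitz, with $\E[\xi_1f_W(W\xi+\sqrt\nu z)]\ge c_0>0$ for each fixed $W$. There is $C_1=C_1(L_0,c_0)$ such that, if $p\ge C_1(1+B/N)$, every deterministic family of bounded measurable functions $F_{j,i}$ satisfies
\[
\Delta^2:=\frac1N\sum_i\E\big(F_{\varsigma,i}(u_i)-f_{W_i}(u_i)\big)^2\ge c_0^2\nu/4 .
\]
\end{lemma}
\begin{proof}
Suppose not, and let $G_{j,i}(u)=\E F_{j,i}(u+\sqrt\nu z)$. Then $\nabla G_{j,i}(u)=\nu^{-1/2}\E[zF_{j,i}(u+\sqrt\nu z)]$, and Bessel's inequality gives $\nu\|\nabla G_{j,i}(u)\|^2\le\Var F_{j,i}(u+\sqrt\nu z)$. By the Gaussian Poincar\'e inequality, $\Var f_W(u+\sqrt\nu z)\le L_0^2\nu$. Therefore
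\begin{equation}\label{grad}
\frac1N\sum_i\E\|\nabla G_{\varsigma,i}(W_i\xi)\|^2\le2\Delta^2/\nu+2L_0^2\le c_0^2+2L_0^2 .
\end{equation}
Let $\xi^\perp=(-\xi_2,\xi_1)$. Integration by parts in the polar angle of $\xi$ gives
\begin{equation}\label{ibp}
\frac{c_0}2\le c_0-\Delta\le\frac1N\sum_i\E[\xi_1G_{\varsigma,i}(W_i\xi)]=-\frac1N\sum_i\E\big[\xi_2\la\nabla G_{\varsigma,i}(W_i\xi),W_i\xi^\perp\ra\big].
\end{equation}
Condition on $\xi$ and on all the points $W_i\xi$, but not on $\varsigma$. The directions $n_{j,i}$ of the vectors $\nabla G_{j,i}(W_i\xi)$ are then fixed for all $j$. The vectors $o_i=W_i\xi^\perp/\|\xi\|$ are independent and uniform on the unit spheres of the hyperplanes $(W_i\xi)^\perp$. The even moments of $\sqrt{p-1}\la n_{j,i},o_i\ra$ are at most those of a standard Gaussian, so $\E\exp((p-1)\la n_{j,i},o_i\ra^2/4)\le\sqrt2$. Bounding a maximum of exponentials by their sum, we find conditionally that
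\[
\E\max_j\frac1N\sum_i\la n_{j,i},o_i\ra^2\le\frac{4(B+1+N/2)\ln2}{N(p-1)}\le\frac{C}{C_1}.
\]
The Cauchy--Schwarz inequality in \eqref{ibp}, together with \eqref{grad} and $\E[\xi_2^2\|\xi\|^2]=4$, gives $c_0^2\le C(c_0^2+2L_0^2)/C_1$ with an absolute constant $C$. This is false for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Work in a subspace of dimension $p=\lceil C_1(1+B)\rceil$. Put $\nu=p^{-1/\gamma}\le1/p$ and $x=W\xi+\sqrt\nu z$. In one dimension, under $N(0,v)$, the Gaussian kernel has eigenvalues $(1-u)u^j$, $j\ge0$, where $u\in(0,1)$ solves $u/(1-u)^2=v$. The first two eigenfunctions are $e^{-(1-u)x^2/2}$ and $xe^{-(1-u)x^2/2}$ \cite[Section 4.3.1]{RW}. Our operator $L$ is a tensor product of two such factors with $v=1+\nu$, for which $u=u_1\in[1/3,1/2]$, and $p-2$ factors with $v=\nu$, for which $u=u_2\le\nu$. Hence
\[
\tr L^\gamma\le(1-2^{-\gamma})^{-2}(1-1/p)^{-(p-2)}\le c_\gamma .
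\]
Let $w$ be the first column of $W$, and $P=WW^\top$. The function
\[
f_W(x)=\la w,x\ra\exp\big(-\tfrac{1-u_1}2\|Px\|^2-\tfrac{1-u_2}2\|x-Px\|^2\big)
\]
has eigenvalue $u_1(1-u_1)^2(1-u_2)^{p-2}\ge1/(12e)$, so a fixed multiple of it satisfies Assumption~\ref{as2}. It is bounded by $2$, and its gradient is bounded by an absolute constant. By Jensen's inequality, $\E e^{-\|x-Px\|^2/2}\ge e^{-1/2}$. Since $\E[\xi_1|x]=\la w,x\ra/(1+\nu)$, it follows that $\E[\xi_1f_W(x)]$ is at least an absolute constant $c_0>0$. Rescale the learner's $2^B$ predictors, clip them to $[-2,2]$, and apply Lemma~\ref{lem:rot} with $N=1$. The risk is at least $c\nu\gtrsim B^{-1/\gamma}$.
\end{proof}

The remaining constructions use Gaussian vectors that must be clipped or rounded. The next lemma handles this. Put $t=\zeta$ if $\zeta\le1$, and $t=\lceil\zeta\rceil$ otherwise.

\begin{lemma}\label{lem:pert}
Let $U,\tilde U$ be random vectors in $\R^D$ on one probability space, with $\E\|U-\tilde U\|^2\le\delta^2\le D^{-2/\gamma}$. Let $L,\tilde L$ be the operators of the kernels $\la U,U'\ra$ and $\la\tilde U,\tilde U'\ra$ on that space, and suppose that $\tr L^\gamma\lesssim1$ and $\|g\|\le2$. Suppose also that $\tilde U$ is a function of the input, and that its kernel has features bounded by $M\ge1$. After these features are multiplied by $c/M$, the problem with $f_\rho=c'M^{-2\zeta}\tilde L^tg$ and $N(0,\sigma^2)$ noise is admissible. Moreover, $\|\tilde L^tg-L^tg\|\lesssim\delta^{\min(t,1)}$.
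\end{lemma}
\begin{proof}
Both operators have rank at most $D$, and $\|L-\tilde L\|\lesssim\delta$. By Weyl's inequality, $\tr\tilde L^\gamma\le\tr L^\gamma+CD\delta^\gamma\lesssim1$. The range of $\tilde L$ consists of functions of the input, and $t\ge\zeta$, so the problem is admissible for small $c,c'$. The last claim follows from $\|\tilde L^t-L^t\|\le\|\tilde L-L\|^t$ for $t\le1$ \cite[Theorem X.1.1]{Bha}, and by telescoping for integer $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
It suffices to prove each term separately and choose the family that gives the larger one.

\emph{The classical terms.} Let $X=\{0,\dots,N\}$, and give each nonzero point mass $\omega=N^{-1/\gamma}$. Take $K(x,x')=c\mathbf1_{\{x=x'\ne0\}}$, with independent random signs as features. Let $f_\rho$ vanish at $0$ and equal $\pm c'\omega^\zeta(N\omega)^{-1/2}$ elsewhere, with uniformly random signs, and add $N(0,\sigma^2)$ noise. These problems are admissible. Changing one sign changes the law of the sample by at most $T\omega$ in total variation, and by at most $CT\omega^{2\zeta+\gamma}$ in Kullback--Leibler divergence. For $N=\lceil CT^{\gamma/\max(1,2\zeta+\gamma)}\rceil$ one of these is small, and Assouad's argument \cite[Section 2.7]{Tsy} gives risk $\gtrsim\omega^{2\zeta}\gtrsim T^{-a}$.

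Next take $N=16B$. By Hoeffding's inequality, with probability at least $1-2^Be^{-N/8}\ge1/2$, each of the $2^B$ predictors has the wrong sign at $N/4$ points or more. The risk is then $\gtrsim B^{-2\zeta/\gamma}$. This settles the case $\zeta\le1/2$.

\emph{The memory term for $\zeta>1/2$.} Let $C_1$ be the constant of Lemma~\ref{lem:rot} for $L_0=c_0=1$. With a large constant $C_2$, put
\[
p=\min\Big\{\lceil2C_1\rceil B,\Big\lfloor\frac d{C_2\ln B}\Big\rfloor\Big\},\qquad N=\Big\lceil\frac{2C_1B}p\Big\rceil,\qquad \beta=N^{-1/\gamma},\qquad \nu=p^{-1/\gamma}.
\]
The assumption on $d$ gives $p\ge2C_1$, and hence $p\ge C_1(1+B/N)$. Also $Np\lesssim B$ and $N\lesssim1+B\ln B/d$.

Draw $W=(W_1,\dots,W_N)$ as in Lemma~\ref{lem:rot}, and let $w_i$ be the first column of $W_i$. An ideal input is $(i,u,\chi)$, where $i$ is uniform on $\{1,\dots,N\}$, $u=W_i\xi+\sqrt\nu z$, and $\chi$ is a sign. Write $f_0=\la w_i,u\ra$. We choose $\E[\chi|i,u]=0$ if $\zeta\le1$, and $\E[\chi|i,u]=\frac12\operatorname{sign}f_0$ if $\zeta>1$. The kernel is
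\[
\chi\chi'+N\beta\,\mathbf1_{\{i=i'\}}\la u,u'\ra ,
\]
which is an inner product in dimension $1+Np$. It has features $\chi+b_i\sqrt{N\beta p}\,u_j$, where $j$ is a uniform coordinate and $b_1,\dots,b_N$ are random signs.

The second part of the kernel has $2N$ eigenvalues $\beta(1+\nu)$ and $N(p-2)$ eigenvalues $\beta\nu$. The first part has rank one. By interlacing, $\tr L^\gamma\lesssim1$. With $b=\E[\chi f_0]$, direct computation gives
\[
L\chi=\chi+b\beta f_0,\qquad Lf_0=b\chi+\beta(1+\nu)f_0 .
\]
If $\zeta\le1$, then $b=0$ and we take $g=f_0$. If $\zeta>1$, then $b\ge1/3$ and we take $g=\chi$. In both cases $L^tg=a_1\chi+a_2f_0$, where $a_1,a_2$ do not depend on $W$ and $a_2\gtrsim\beta^{(1+s)/2}$.

Let $\delta=B^{-C}$ with $C$ large. With probability at least $1-\delta$, all entries of $W$ are $O(\sqrt{\ln B/p})$; call such $W$ typical. Obtain $\tilde u$ by clipping the coordinates of $u$ at a large multiple of $\ln B/\sqrt p$ and rounding them to a grid of mesh $\delta/(2\sqrt p)$. For typical $W$, Gaussian tail bounds give $\E\|u-\tilde u\|^2\le\delta^2$. The actual input $(i,\tilde u,\chi)$ takes $O(p\ln B)$ bits, which is at most $d$ for large $C_2$. Lemma~\ref{lem:pert}, with $M\asymp\ln B$, gives an admissible problem for each typical $W$. Its features do not depend on $W$.

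Suppose that a learner has risk at most $\mathcal R$ on all these problems, and let $\hat f_j$ be its predictor in state $j$. Define
\[
F_{j,i}(u)=a_2^{-1}\big(M^{2\zeta}\hat f_j(i,\tilde u,1)/c'-a_1\big),
\]
and use one additional state, with $F=0$, when $W$ is not typical. Since $\PP(\chi=1|i,u)\ge1/4$, Lemma~\ref{lem:rot} with $f_{W_i}=\la w_i,\cdot\ra$ gives
\[
\nu\lesssim a_2^{-2}\big(M^{4\zeta}\mathcal R+\delta^{2\min(t,1)}\big)+\delta .
\]
The terms involving $\delta$ can be absorbed into the left-hand side. Hence
\[
M^{4\zeta}\mathcal R\gtrsim\beta^{1+s}\nu=(Np)^{-1/\gamma}N^{-s/\gamma}\gtrsim B^{-1/\gamma}(1+B\ln B/d)^{-s/\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Condition on $\Pi$. We may assume that its rows are orthonormal. Put $\nu=m/T$, $p=\lceil\nu^{-\gamma}\rceil\le T$ and $\Lambda=\operatorname{diag}(1,\nu I_p)$. Let $G$ be a standard Gaussian $D\times(p+1)$ matrix, which indexes the problem. Let $z=(z_0,\dots,z_p)$ be standard Gaussian, and $U=D^{-1/2}G\Lambda^{1/2}z$.

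Fix a large constant $C'$, and take $D$ to be a sufficiently large power of $T$. With probability at least $1-T^{-C'}$, we have $\|G^\top G/D-I\|\le T^{-C'}$ and all entries of $G$ are $O(\sqrt{\ln T})$. On this event $L$ acts on linear functions of $z$ by the matrix $\Lambda^{1/2}(G^\top G/D)\Lambda^{1/2}$. Thus $\tr L^\gamma\lesssim1$ and $\|L^tz_0-z_0\|\lesssim T^{-C'\min(t,1)}$.

Obtain $\tilde U$ by clipping the coordinates of $U$ at $M/\sqrt D$, where $M$ is a large multiple of $\ln T$, and take $x=\sqrt D\,\tilde U/M$ as the input. Then $\PP(\tilde U\ne U|G)\le T^{-C'}$, and Lemma~\ref{lem:pert} applies with $g=z_0$ and $\delta=\min(T^{-C'},D^{-1/\gamma})$. Put $b=c'M^{-2\zeta}\le1$. For large $C'$, the resulting experiment is within $T^{-4}$ in total variation of the ideal one in which the estimator observes
\[
Az^{(1)},\dots,Az^{(T)},\qquad y_j=bz^{(j)}_0+N(0,\sigma^2),\qquad\text{where }A=\Pi G\Lambda^{1/2}.
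\]
Divide the predictor by $b$ and clip it to $[-T,T]$, obtaining a function $F$ of $Az$. If the original risk is at most $\mathcal R$ on every admissible problem, then in the ideal experiment $\E(F(Az)-z_0)^2\lesssim\mathcal R/b^2+T^{-2}$. It therefore suffices to show that $\E(F(Az)-z_0)^2\gtrsim p/T$.

Let $w=\E_z[zF(Az)]$. By Bessel's inequality,
\[
\E(F(Az)-z_0)^2\ge\E(w_0-1)^2+\sum_{i=1}^p\E w_i^2 .
\]
We may assume that $\PP(w_0\ge1/2)\ge3/4$, since otherwise the first term is at least $1/16$. Fix $i$, and let $O$ be the rotation by an angle $\vartheta$ in the coordinates $0$ and $i$. Replacing $A$ by $AO^\top$ and each $z^{(j)}$ by $Oz^{(j)}$, while keeping the labels, preserves the observations and turns $w$ into $Ow$. The $m$ rows of $A$ are independent with law $N(0,\Lambda)$. The Kullback--Leibler divergence between the transformed and the original joint law is thus at most
\[
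\frac m2\Big(\nu+\frac1\nu-2\Big)\sin^2\vartheta+\frac{Tb^2\vartheta^2}{2\sigma^2}\lesssim T\vartheta^2 .
\]
Choose $\vartheta^2=c/T$ so that their total variation distance is at most $1/4$, and put $u=(\sin\vartheta)/4$. If $w_0\ge1/2$ and $|w_i|<u$, then $|(Ow)_i|\ge u$. Hence
\[
\tfrac34-\PP(|w_i|\ge u)\le\PP(|(Ow)_i|\ge u)\le\PP(|w_i|\ge u)+\tfrac14 .
\]
So $\E w_i^2\ge u^2/4\gtrsim1/T$. Summing over $i$ gives a lower bound of order $p/T\ge T^{\gamma-1}m^{-\gamma}$.
\end{proof}

\end{document}
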